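# The Scale of Autarky: Market Size Laws and the Cost of Voluntary Mergers in Voltage-Limited Radial Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** How large should the local energy markets (LEMs) of a distribution grid be, and do prosumers reach that size on their own? We study linearized radial grids in which every bus hosts a prosumer, and each LEM self-consumes strictly and schedules nominal voltage at its boundary. Forecast errors in one LEM still disturb voltages downstream, so the game has externalities. With independent errors, we show that every cost-minimizing partition is stable against splits, on any tree. We then consider voltage-limited grids of depth $D$ in which a ball of radius $\rho$ holds about $\rho^d$ buses. Prosumers are comparable, forecasts are independent and can congest every bus, and errors are Gaussian of small size $\sigma$. For $d\ne\sqrt2$ we determine the mean LEM size in the optimal stable partition up to constant factors. Once $D\ge\sigma^{-2/(3d+2)}$, it has order $\sigma^{-2d/(3d+2)}$ if $d>\sqrt2$, and order $\max\{1,\sigma^{-1/2}D^{-1/4}\}$ on a single feeder. If also $D\le1/\sigma$, the best partition that admits no profitable merger has excess cost of order $(\sigma D)^{2/3}$ per prosumer, for every $d$. This can exceed the optimal excess cost by an unbounded factor.

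**Index Terms:** Local energy markets, coalitional externalities, forecast uncertainty, voltage constraints, scaling laws.

## I. Introduction

### A. Motivation and related work

A regulator who permits local energy markets must decide how far they may extend. Large markets save flexibility costs through trade. They also carry forecast errors over more lines before balancing them, which causes voltage violations.

Vaishampayan and Kamgarpour [1] formulated this tradeoff as a cooperative game and asked for the scale and composition of the resulting markets. Their *optimal stable partition* is the cheapest partition from which no group of prosumers wants to split. They solved two extreme cases. The largest LEM is optimal and stable under perfect forecasts and no externalities. Individual self-consumption is optimal and stable when lines can carry no power. For the cases in between they give an exhaustive search, and their experiments suggest that markets shrink as errors grow.

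**1. The operator's perspective.** Partitions for the distribution system operator (DSO) are usually computed numerically for a given grid [2]. Dimension-dependent limits for absorbing random generation were studied in [3], without coalitions. The growth of voltage variance along a radial grid is well known [4].

**2. The prosumers' perspective.** Externalities between coalitions in power grids appear in [5], [6]. Recent work computes optimal stable structures by integer programming in games without externalities [7], or explores coalition size by simulation [8]. On trees without externalities, stability of an optimal partition is classical [9], [10]. River-sharing models study cooperation on lines and trees with externalities [11], [12].

To our knowledge, no earlier work derives the size of stable markets as a function of forecast error and grid geometry.

### B. Contributions

We work with strictly self-consuming LEMs that schedule nominal voltage at their boundary (Assumption III.1).

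1. With independent errors, every optimal partition is stable despite the voltage externality (Theorem V.1).
2. On voltage-limited grids of growth dimension $d\neq\sqrt2$ with small Gaussian errors (Assumptions V.1 and V.2), we find the order of the optimal number of LEMs (Theorem V.2). The law changes form at $d=\sqrt2$. Beyond a threshold depth, an $O(n\log n)$ algorithm attains the optimal excess cost within a constant factor.
3. Under the same assumptions, we find the order of the least excess cost compatible with voluntary mergers, for depths between that threshold and $1/\sigma$ (Theorem VI.1).

### C. Organization

Sections II and III give the grid and cost models, and Section IV gives the objectives. Section V treats optimal stable partitions, Section VI treats mergers, and Section VII concludes. Proofs are in the Appendix.

## II. Preliminaries

### A. Distribution grid partitions

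The grid is a tree with $n\ge2$ buses, rooted at the point of common coupling $0$. Each bus hosts one prosumer. Distances count lines, and $B(i,\rho)$ is the ball of radius $\rho$ around $i$. The *depth* of a bus is its distance from the root, and $D$ is the largest depth. The set $T_b$ consists of $b$ and its descendants. The *height* of $b$ is its largest distance to a bus of $T_b$.

An LEM is a connected set of buses, and its *head* is its bus closest to the root. A partition $P$ divides the buses into LEMs. The $|P|-1$ lines that join different LEMs are its *cuts*. The *boundary* $\partial P$ consists of the root and both ends of every cut. We write $P_{GC}$ for the partition with a single LEM.

### B. Power flow model

We use the Linear DistFlow equations [13] for active power in one period. Let $v_i$ be the deviation of the squared voltage at bus $i$, with $v_0=0$. Let $r_{ij}>0$ be twice the resistance of line $ij$. The flow on that line is $S_{ij}=(v_i-v_j)/r_{ij}$, and the net injection at $i$ is
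$$p_i(v)=\sum_{j\sim i}(v_i-v_j)/r_{ij}.$$
The network limits are $|v_i|\le\bar v_i$ and $|S_e|\le\bar S_e$.

Prosumer $i$ has a random forecast $\hat U_i$ and a realized prosumption $\hat U_i+\varepsilon_i$. The errors $\varepsilon_i$ have mean zero and are independent of each other and of the forecasts. The partition is fixed before the forecasts are drawn.

## III. Coalition costs under two-stage dispatch

**Assumption III.1** (Strict self-consumption with neutral boundaries). Each LEM schedules $v_i=0$ at its boundary buses. After the errors are realized, it balances their sum at its head.

No power then crosses a cut in either stage. For an LEM with one boundary bus, this is the strict self-consumption rule of [1]. We allow any number of boundary buses, so that several markets can follow one another along a feeder.

### A. Ex-ante stage

Prosumer $i$ supplies the flexibility $p_i(v)-\hat U_i$ at a strictly convex cost $c_i:\mathbb R\to\mathbb R$. The schedule $v^P$ minimizes
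$$J(v)=\sum_i c_i\big(p_i(v)-\hat U_i\big)\tag{1}$$
subject to the network limits and $v=0$ on $\partial P$. The minimizer is unique, because $p$ is injective on $\{v_0=0\}$. The problem separates over LEMs, so each market clears on its own.

### B. Ex-post stage

If $b\in F$ is not the head of its LEM $F$, the flow from $b$ to its parent changes by $\sum_{j\in F\cap T_b}\varepsilon_j$. Denote the realized flows by $\tilde S_e$. The realized voltages are
$$\tilde v_i=v_i^P+\sum_jR^P_{ij}\,\varepsilon_j.\tag{2}$$
Here $R^P_{ij}$ is the sum of $r$ over the lines shared by two paths: from the root to $i$, and from the head of $j$'s LEM to $j$. Thus $\tilde v_i$ depends on how the prosumers upstream are organized. This is the externality described in [1].

### C. Total costs

With nonnegative penalties $\beta,\alpha_e,\alpha_i$, the cost of $F\in P$ is
$$\phi(F;P)=\mathbb E\Big[\sum_{i\in F}c_i\big(p_i(v^P)-\hat U_i\big)+\beta\Big|\sum_{i\in F}\varepsilon_i\Big|+\sum_{e\subset F}\alpha_e(|\tilde S_e|-\bar S_e)^++\sum_{i\in F}\alpha_i(|\tilde v_i|-\bar v_i)^+\Big].$$
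All expectations are assumed finite. The total cost is $\Phi(P)=\sum_{F\in P}\phi(F;P)$. The *excess cost*
$$\Delta(P)=\Phi(P)-\mathbb E\,J(v^{P_{GC}})$$
compares it with the optimum under perfect forecasts.

## IV. Partitioning objectives

### A. DSO's perspective

A partition is *optimal* if it minimizes $\Phi$, or equivalently $\Delta$.

### B. Prosumers' perspective

Suppose a connected set $G$ leaves its LEM $F\in P$. As in [1], [14], the other prosumers stay together as far as they can. The new partition $P^G$ replaces $F$ by $G$ and the connected components of $F\setminus G$.

**Definition IV.1** (Stable partition). $P$ is *stable* if each $F\in P$ has an allocation $y\in\mathbb R^F$ with
$$\sum_{i\in F}y_i=\phi(F;P),\qquad\sum_{i\in G}y_i\le\phi(G;P^G)\quad\text{for all connected }G\subseteq F.$$
An *optimal stable partition* minimizes $\Phi$ among stable partitions.

This notion guards against splits. Neighbouring markets may also combine, as in merge-and-split models [15].

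**Definition IV.2** (Merge-proof partition). A *merger* replaces two or more LEMs of $P$ by their union $G$, which must be connected, to give a partition $P'$. Its *gain* is
$$\sum_{F\in P,\,F\subset G}\phi(F;P)-\phi(G;P').$$
A merger with positive gain is *profitable*. $P$ is *merge-proof* if no merger is profitable.

## V. Optimal stable partitioning

### A. Stability of the optimum

**Theorem V.1** (Optimal partitions are stable). Under Assumption III.1, on every radial grid, every optimal partition is stable. Hence the optimal stable partitions are exactly the optimal partitions.

The proof is in Appendix A.1. It combines the recursive allocation of Demange [10] with the fact that a split never harms outsiders. The theorem is consistent with Example 2 of [1], in which the optimum is unstable. There three prosumers meet at a junction that none of them owns, whereas here every bus belongs to a player.

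### B. Costs in voltage-limited grids

**Assumption V.1** (Voltage-limited grid with comparable prosumers). For a constant $K$ and some $\sigma\in(0,1]$:

1. Line limits are infinite, degrees are at most $K$, $\beta\le K$, and $r_{ij},\bar v_i,\alpha_i\in[1/K,K]$.
2. For $u\neq0$, all subgradients satisfy $|u|/K\le\operatorname{sign}(u)\,c_i'(u)\le K(1+|u|)$.
3. The forecasts are independent, with $\mathbb E|\hat U_i|\le K$. Let $\bar p_i=\sum_{j\sim i}(\bar v_i+\bar v_j)/r_{ij}$. Each of the events $\hat U_i\ge\bar p_i+1$ and $\hat U_i\le-\bar p_i-1$ has probability at least $1/K$.
4. The errors are Gaussian, with standard deviations in $[\sigma/K,K\sigma]$.

Items 2 and 3 hold, for example, with costs $a|u|+bu^2$ ($a\ge0$, $b>0$) and independent forecasts with a common nondegenerate Gaussian law.

Let $h_{ij}$ be the number of lines counted in $R^P_{ij}$, and put
$$w_i=\sum_jh_{ij}^2,\qquad s_i=\sigma\sqrt{w_i}.$$
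Up to constants, $s_i$ is the standard deviation of the voltage error at $i$.

For a bus $b$ in the LEM $F$, let $t_b$ be its distance from the head and let $n_b=|F\cap T_b|$. Since $h^2=\sum_{t=1}^h(2t-1)$,
$$w_i=\sum_{b}(2t_b-1)\,n_b,\tag{3}$$
where $b$ runs over the buses on the path from the root to $i$ that are not heads. In particular, $w$ never decreases away from the root.

The symbols $\lesssim,\gtrsim,\asymp,O(\cdot)$ hide constants that depend only on $K$ and on the exponent $d$ introduced below. The same applies to the positive constants $c,C,\sigma_0$.

**Proposition V.1** (Cost equivalence). Under Assumptions III.1 and V.1, every partition satisfies
$$\Delta(P)\asymp(|P|-1)+\sum_is_i.\tag{4}$$
The lower bound still holds if $v^P$ is replaced by any schedule that depends only on the forecasts, respects the voltage limits, and sends no power across cuts.

The proof is in Appendix A.2.

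**Example 1.** Divide a path into LEMs of $L$ buses each, with $2\le L\le n/2$. By (3), $w_i\asymp L^2x$ at depth $x\ge L$. Hence $\Delta/n\asymp1/L+\sigma L\sqrt n$. The factor $\sqrt n$ comes from the externality, since each LEM inherits the voltage errors of all LEMs upstream.

### C. Scale and composition

**Assumption V.2** (Growth dimension $d\ge1$). For every bus $i$ and every integer $0\le\rho\le2D$,
$$(\rho+1)^d/K\le|B(i,\rho)|\le K(\rho+1)^d.$$

Then $n\asymp D^d$. A single feeder has $d=1$. With bounded line lengths and bounded bus density in the plane, the largest possible value is $d=2$. Trees of uniform growth exist for every real $d\ge1$; see [16].

Define two lengths,
$$\ell_-=\sigma^{-2/(3d+2)},\qquad\ell_+=\sigma^{-2/(2d-1)},$$
and, for $D\ge\ell_-$,
$$\theta=\begin{cases}\sigma^{2d/(3d+2)},&d>\sqrt2,\\ \big(\sigma^2D^{2-d^2}\big)^{1/(d+3)},&d<\sqrt2,\ D\le\ell_+,\\ \sigma^{2(d-1)/(2d-1)},&d<\sqrt2,\ D\ge\ell_+.\end{cases}\tag{5}$$

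**Theorem V.2** (Size law). Let Assumptions III.1, V.1 and V.2 hold, with $d\ne\sqrt2$ and $\sigma\le\sigma_0$. Let $P^\star$ be any optimal stable partition.

(a) If $D\le\ell_-$, then $|P^\star|=O(1)$. If $D\le c\,\ell_-$, then $P^\star=P_{GC}$.

(b) If $D\ge\ell_-$, the mean LEM size and the excess cost per prosumer satisfy
$$\frac{n}{|P^\star|}\asymp\frac1\theta,\qquad\frac{\Delta(P^\star)}{n}\asymp\theta.$$
Algorithm 1 returns a partition with excess cost $O(\Delta(P^\star))$.

(c) If $D\ge\ell_-$, then for at least 90% of the buses, all but $O(\theta^2/\sigma^2)$ lines on the path to the root are cuts of $P^\star$.

The proof is in Appendices A.3 and A.4.

On a feeder, any fixed small error level forces a bounded mean LEM size once $D\ge\sigma^{-2}$. Near-autarky therefore arises without the vanishing line capacity assumed in [1]. For $d>\sqrt2$, the order of the mean size does not depend on the size of the grid. Part (c) describes the composition: in a deep grid, almost every line of a typical supply path is a market boundary, even when the mean market is large.

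**Algorithm 1** (Multiscale partitioning). For $\rho=\ell_-,2\ell_-,4\ell_-,\dots$, up to and including the first $\rho\ge\min\{D,\ell_+\}$:

1. Set $\lambda=\max\{1,\lfloor\Lambda(\rho)\rfloor\}$, where $\Lambda(\rho)=(\sigma^2\rho^{2d-1})^{-1/(d+3)}$.
2. Apply the rule $\mathrm{Cut}(\rho,\lambda)$. It cuts the line above each bus $b$ whose depth is a positive multiple of $\lambda$, whose height is at least $\lambda$, and whose ancestor at distance $\lambda$ has height at least $\rho$.

The algorithm takes $O(n\log n)$ steps and solves no power flow problem. It places small markets on the trunk and larger ones near the leaves. Its guarantee concerns cost, and we do not claim that its output is stable.

**Remark.** Equation (4) also holds for two other dispatch rules. The first minimizes $J$ jointly and requires only zero flow on cuts, as in [1] with an infinite exchange tax. The second minimizes the full expected cost over those same schedules. Both obey the lower bound of Proposition V.1. The first has no larger flexibility cost than $v^P$, and the second has no larger total cost, so both obey the upper bound. Theorem V.2 therefore describes the *optimal* partition under these rules too.

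## VI. Partitioning under mergers

### A. The cost of voluntary mergers

**Theorem VI.1** (Two-thirds law). Let Assumptions III.1, V.1 and V.2 hold, with any $d\ge1$, $\sigma\le\sigma_0$ and $D\ge\ell_-$.

(a) In every merge-proof partition $P$, every bus $i$ of depth $x\ge\ell_-/2$ has $s_i\gtrsim\min\{1,(\sigma x)^{2/3}\}$. Consequently,
$$\Delta(P)\gtrsim n\min\{1,(\sigma D)^{2/3}\}.$$

(b) If also $D\le1/\sigma$, then
$$\min_{P\text{ merge-proof}}\Delta(P)\asymp n(\sigma D)^{2/3}.$$

The proof is in Appendices A.5 and A.6. The following heuristic explains why $d$ drops out. An LEM with $m$ members and diameter $\ell$ adds about $\sigma^2m\ell^2$ to the variance $s^2$. This costs its own members about $\sigma^2m^2\ell^2/s$. Mergers continue until that cost is of order one, so $m\ell\approx\sqrt s/\sigma$. The variance then grows by about $\sigma\sqrt s$ per line, which gives $s\approx(\sigma x)^{2/3}$.

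For $d\neq\sqrt2$ and $\ell_-\le D\le1/\sigma$, every merge-proof partition has excess cost $\gtrsim(D/\ell_-)^{5/12}\Delta(P^\star)$. For $d>\sqrt2$, the exact order of the least ratio is $(D/\ell_-)^{2/3}$. For $D\ge1/\sigma$, the excess cost is $\gtrsim n$, which is the order obtained with no trade at all.

| | Feeder, $d=1$ | $d=2$ |
|---|---|---|
| Threshold depth $\ell_-$ | $\sigma^{-2/5}$ | $\sigma^{-1/4}$ |
| Optimal mean LEM size | $\sigma^{-1/2}D^{-1/4}$ | $\sigma^{-1/2}$ |
| Optimal $\Delta/n$ | $\sigma^{1/2}D^{1/4}$ | $\sigma^{1/2}$ |
| Best merge-proof $\Delta/n$ | $(\sigma D)^{2/3}$ | $(\sigma D)^{2/3}$ |

*Table I: Orders of magnitude for $\ell_-\le D\le1/\sigma$.*

### B. Discussion

In this model the DSO never has to compel cooperation, since the optimal markets hold together by Theorem V.1. It does need a way to prevent mergers. A tariff on energy crossing market boundaries cannot do this, because no energy crosses them.

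The size laws are orders of magnitude. Their constants depend on the congestion probabilities in Assumption V.1 and may be large. They do not cover correlated errors, binding line limits, or balancing at several points inside one LEM.

Two questions remain open within the model. At $d=\sqrt2$, our proof determines the optimal excess cost only within a factor $O(\log(1/\sigma))$. We also do not show that some partition is both stable and merge-proof. Theorem VI.1(a) applies to any such partition.

## VII. Conclusion

For strictly self-consuming LEMs with neutral boundaries and independent errors, stability against splits costs nothing. In voltage-limited grids of uniform growth, the optimal market size follows a power law in the forecast error, with a transition at growth dimension $\sqrt2$. Voluntary mergers export voltage risk downstream and can raise the excess cost by an unbounded factor. Future work could price this exported risk and treat finite exchange taxes.

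## Appendix A. Proofs

### A.1 Proof of Theorem V.1

Let $P'$ refine $P$, and let $G$ be an LEM of both. The schedule, line flows and imbalance of $G$ are the same in the two partitions. Refining shortens the path from each bus to its head, so $0\le R^{P'}_{ij}\le R^P_{ij}$.

For convex $\psi$, the quantity $\mathbb E\psi(v+\sum_ja_j\varepsilon_j)$ is convex in each $a_j$. By Jensen's inequality it is smallest at $a_j=0$, so it is nondecreasing for $a_j\ge0$. Conditioning on the forecasts in (2) gives
$$\phi(G;P')\le\phi(G;P).\tag{A.1}$$

Now let $P$ be optimal and let $F\in P$. Write $y(G)=\sum_{i\in G}y_i$. Working from the leaves of $F$ to its head, set
$$y_b=\min\big\{\phi(G;P^G)-y(G\setminus\{b\}):G\subseteq F\text{ connected with head }b\big\}.$$
Then $y(G)\le\phi(G;P^G)$ for every connected $G\subseteq F$.

Take the minimizing set at the head of $F$, then the minimizing sets at the heads of the remaining components, and so on. This gives a partition $Q$ of $F$ whose blocks all satisfy $y(G)=\phi(G;P^G)$. Let $P'$ be $P$ with $F$ replaced by $Q$. It refines $P^G$ for each $G\in Q$. Hence
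$$y(F)\ge\sum_{G\in Q}\phi(G;P')=\Phi(P')-\sum_{F'\in P\setminus\{F\}}\phi(F';P')\ge\Phi(P)-\sum_{F'\in P\setminus\{F\}}\phi(F';P)=\phi(F;P).$$
Both inequalities use (A.1), and the second also uses optimality. Lowering one coordinate of $y$ gives $y(F)=\phi(F;P)$ and preserves all the other constraints. ∎

### A.2 Proof of Proposition V.1

We first record three facts, which are used again later.

**Congestion events.** Let $E_b^+$ be the event that $\hat U_b\ge\bar p_b+1$ and $\hat U_j\le-\bar p_j-1$ for all $j\sim b$. Define $E_b^-$ with the signs reversed. For adjacent $a,b$, the conditions in $E_a^+\cap E_b^-$ are compatible, because a tree has no triangles. All these events have probability at least $K^{-2K}$.

Within the voltage limits, $|p_i(v)|\le\bar p_i$. So on $E_b^+$ the flexibility is at most $-1$ at $b$ and at least $1$ at its neighbours. Raising $v_b$ therefore lowers $J$ at rate at least $K^{-2}$, whatever the other voltages are. On $E_b^-$, lowering $v_b$ does the same. In particular,
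$$v_b^P=\pm\bar v_b\quad\text{on }E_b^\pm,\text{ for }b\notin\partial P.\tag{A.2}$$

**One coordinate.** Moving $v_b$ within its limits changes $J$ by at most $C\sum_{j\in B(b,1)}(1+|\hat U_j|)$. This bound has mean $O(1)$.

**Violation costs.** Let $\tau_i\asymp s_i$ be the standard deviation of the error term in (2). For standard normal $Z$, put $g_i(v,\tau)=\alpha_i\mathbb E(|v+\tau Z|-\bar v_i)^+$. For $|v|,|v'|\le\bar v_i$ and $\tau\le\tau'$, we have $g_i(v,0)=0$ and
$$\begin{aligned}0\le g_i(v,\tau')-g_i(v,\tau)&\le\alpha_i(\tau'-\tau),\\ g_i(\bar v_i,\tau')-g_i(\bar v_i,\tau)&\ge\alpha_i(\tau'-\tau)/\sqrt{2\pi},\\ |g_i(v,\tau)-g_i(v',\tau)|&\le\alpha_i\min\{\tau,2\bar v_i\}.\end{aligned}\tag{A.3}$$
The first and third lines hold because the penalty is convex and $\alpha_i$-Lipschitz. For the second, the overvoltage cost equals $\alpha_i\tau/\sqrt{2\pi}$ and the undervoltage cost is nondecreasing in $\tau$.

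*Upper bound.* Setting $v^{P_{GC}}$ to zero on $\partial P$ gives a feasible schedule for $P$ and changes at most $2(|P|-1)$ coordinates. So the extra flexibility cost is $O(|P|-1)$. For any schedule within the limits, violations cost $O(\sum_is_i)$ by (A.3). Balancing costs $O(\sigma n)$. This is within (4), because every bus other than the root is a head or has $s_i\ge\sigma$.

*Lower bound.* Let $v$ be any schedule as in the statement. For $b\neq0$, let $\mu_b=\bar v_b\mp v_b$ on $E_b^\pm$ and $\mu_b=0$ otherwise. Put $\mu_0=0$. Moving these coordinates to their limits one at a time shows that
$$J(v)-J(v^{P_{GC}})\ge K^{-2}\sum_b\mu_b.$$
A cut $ab$ has $v_a=v_b$, so $\mu_a+\mu_b\ge1/K$ on $E_a^+\cap E_b^-$. Since degrees are bounded, $\Delta\gtrsim|P|-1$.

For $b\ne0$, on $E_b^+$ the violation at $b$ is at least $(\tau_bZ-\mu_b)^+$, with $Z$ independent of the forecasts. Moreover $\mu_b+(\tau_bZ-\mu_b)^+\ge(\tau_bZ)^+$. Taking expectations and summing gives $\Delta\gtrsim\sum_bs_b$. ∎

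### A.3 Three counting lemmas

Assumption V.2 is in force from here on.

**Lemma A.1.**

1. If $b$ has height at least $\rho>0$, then $|T_b\cap B(b,\rho)|\gtrsim\rho^d$.
2. For $\rho\ge1$, at most $N_0=O(1)$ disjoint descending paths of length at least $\rho$ start in any ball of radius $3\rho$.
3. For an integer $1\le\lambda\le\rho$, there are $O(n\rho^{1-d}/\lambda)$ buses with height at least $\rho$ and depth divisible by $\lambda$.

*Proof.* (1) Take the ball of radius $\lfloor\rho/2\rfloor$ around a bus of $T_b$ at that distance from $b$.

(2) The first $\lfloor\rho/2\rfloor+1$ buses of each path have height at least $\rho/2$. Apply (1) to each of them, with $\rho/2$ in place of $\rho$. The resulting sets lie in a ball of radius $4\rho$, and a bus belongs to at most $\lfloor\rho/2\rfloor+1$ of them. So the number of paths times $\rho^d$ is $O(\rho^d)$.

(3) Apply (1) to each such bus. A bus belongs to at most $\rho/\lambda+1$ of the resulting sets. ∎

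**Lemma A.2.** For an integer $1\le\lambda\le\rho$, the rule $\mathrm{Cut}(\rho,\lambda)$ makes $O(n\rho^{1-d}/\lambda)$ cuts. In any partition that has these cuts, a bus $i$ of height at least $\rho$ satisfies $t_i<\lambda$ and $n_i\lesssim\lambda^d$. Every other bus satisfies $t_i\lesssim\rho$ and $n_i\lesssim\rho^d$.

*Proof.* Lemma A.1(3) counts the ancestors named in the rule. By Lemma A.1(2), each accounts for at most $N_0$ cuts.

Let $i$ have height at least $\rho$. Let $a$ be the nearest bus at or above $i$ whose depth is divisible by $\lambda$. Either $a$ is the root or the line above it is cut, so $t_i<\lambda$. A bus at distance at least $2\lambda$ below $a$ has an ancestor at distance $\lambda$ below $a$, and the line above that ancestor is cut. Hence $n_i\le|B(a,2\lambda)|$.

If $i$ has height less than $\rho$, then $n_i\le|B(i,\rho)|$. Its ancestor at distance $\lceil\rho\rceil$, if there is one, has height at least $\rho$. So $t_i\le\lceil\rho\rceil+\lambda$. ∎

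**Lemma A.3.** For $1\le\lambda\le\rho\le D/6$, every partition satisfies
$$|P|-1\gtrsim n\rho^{1-d}/\lambda\qquad\text{or}\qquad\sum_is_i\gtrsim n\sigma\sqrt{\rho\lambda^{d+1}}.$$

*Proof.* Round $\lambda$ and $\rho$ down to integers. The set $I$ of buses of depth at least $D/2$ contains a ball of radius $\lfloor D/2\rfloor$, so $|I|\gtrsim n$.

Pair each $i\in I$ with its ancestors $b$ at distances $\rho,\dots,2\rho-1$. Call a pair *spoiled* if $B(b,\lambda)$ contains a head other than the root. One head spoils at most $2\lambda+1$ pairs of a given $i$, and only if it lies in $B(i,3\rho)$. So there are $O((|P|-1)\lambda\rho^d)$ spoiled pairs. If at least a quarter of all pairs are spoiled, the first alternative follows.

Otherwise at least half of the buses in $I$ have at least $\rho/2$ unspoiled pairs. For such a pair, $B(b,\lambda)$ lies in one LEM. Thus $t_b\ge\lambda$, and $n_b\gtrsim\lambda^d$ by Lemma A.1(1). Equation (3) gives $w_i\gtrsim\rho\lambda^{d+1}$. ∎

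### A.4 Proof of Theorem V.2

By Theorem V.1, $P^\star$ minimizes $\Delta$ over all partitions.

(a) In $P_{GC}$ we have $w_i\le nD^2$. By (4),
$$|P^\star|-1\lesssim\Delta(P_{GC})\lesssim\sigma n^{3/2}D\asymp(D/\ell_-)^{(3d+2)/2}.$$
Both claims follow.

(b) Let $f(\rho)=(\sigma^2\rho^{2-d^2})^{1/(d+3)}$. Direct substitution gives
$$f(\rho)=\frac{\rho^{1-d}}{\Lambda(\rho)}=\sigma\sqrt{\rho\,\Lambda(\rho)^{d+1}},\qquad\Lambda(\ell_-)=\ell_-,\qquad\Lambda(\ell_+)=1.$$
The function $\Lambda$ is decreasing. By (5), $\theta$ is the maximum of $f$ on $[\ell_-,\min\{D,\ell_+\}]$. Let it be attained at $H$, so that $1\le\Lambda(H)\le H$.

*Upper bounds.* At each scale of Algorithm 1, $\lambda\asymp\Lambda(\rho)$ and $\lambda\le\rho$. Since $d\neq\sqrt2$, the values $f(\rho)$ form a geometric progression with ratio different from one. Their sum is $O(\theta)$. By Lemma A.2 the algorithm makes $O(n\theta)$ cuts.

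Heights decrease strictly along a path from the root. So the path has $O(\rho)$ buses with height in $[\rho,2\rho)$, and by Lemma A.2 they contribute $O(f(\rho)^2/\sigma^2)$ to (3). Buses of height below $\ell_-$ contribute $O(\ell_-^{d+2})=O(f(\ell_-)^2/\sigma^2)$. At the last scale, either $\rho\ge D$, or $\lambda=1$ and all higher buses are heads. So nothing else contributes, and $s_i\lesssim\theta$ for all $i$.

By (4), the output has excess cost $O(n\theta)$. Therefore $\Delta(P^\star)$, $|P^\star|-1$ and $\sum_is_i(P^\star)$ are all $O(n\theta)$. Also $n\theta\ge n\ell_-^{-d}\gtrsim1$, so $|P^\star|\lesssim n\theta$.

*Lower bound on the cost.* For small $\sigma_0$ we have $H\ge6$. Apply Lemma A.3 with $\rho=H/6$ and $\lambda=\max\{1,\Lambda(H)/6\}$. Either alternative gives $\Delta(P^\star)\gtrsim n\theta$.

*Lower bound on the number of LEMs.* Take $\lambda=A\Lambda(H)$ and $\rho=\max\{\lambda,H/6\}$, where $A$ is a large constant. Then $H/6\le\rho\le AH$.

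Suppose $\lambda\le D/6$. The second alternative of Lemma A.3 would give $\sum_is_i\gtrsim An\theta$, which is impossible for large $A$. So the first holds, and $|P^\star|\gtrsim A^{-d}n\theta$.

Suppose $\lambda>D/6$. Then $\theta\le\Lambda(H)^{-d}\le(6A/D)^d$, so $n\theta\lesssim1\le|P^\star|$.

(c) By Markov's inequality, $s_i\lesssim\theta$ for at least 90% of the buses. By (3), $w_i$ is at least the number of uncut lines between $i$ and the root. ∎

### A.5 The gain from a merger

Consider a merger with union $G$, and mark quantities after it with a prime. Call a merging LEM *lower* if it does not contain the head of $G$. For $b\in\partial P\setminus\{0\}$, the *merger at $b$* removes all cuts incident to $b$.

**Lemma A.4.**

1. The gain of any merger is at most
$$C\sum_{F\text{ lower}}\big(1+\sigma\sqrt{|F|}\big)-c\sum_{i\in G\setminus\partial P'}(s_i'-s_i).$$
2. There are constants $\delta,\rho_0>0$ such that the merger at $b$ is profitable whenever $\sum_{i\in G}(s_i'-s_i)\le\delta$ and $s_i\le\delta$ for all $i\in G\cap B(b,\rho_0)$.

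*Proof.* Let $X=\partial P\setminus\partial P'$ be the set of freed buses, and let $v,v'$ be the two schedules. We first show that
$$\Pr(v_i\ne v_i')\le C\sum_{b\in X}e^{-c\operatorname{dist}(i,b)}.\tag{A.4}$$
The argument is in the spirit of disagreement percolation [17].

Call a line from a parent $a$ to a child $a'$ *sealed* if $E_a^+\cap E_{a'}^-$ occurs. If neither end is in $X$, then $v=v'$ at both ends. Indeed, each end is either in $\partial P'$, where both schedules vanish, or outside $\partial P$, where (A.2) applies.

Delete all sealed lines with no end in $X$. Let $Y$ be a resulting component that avoids $X$, and exchange the values of $v$ and $v'$ on $Y$. Both schedules remain feasible. The sum $J(v)+J(v')$ is unchanged, because each term of (1) involves one bus and its neighbours, and the schedules agree at both ends of every line leaving $Y$. So both new schedules are optimal. By uniqueness, $v=v'$ on $Y$.

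Thus $v_i\neq v_i'$ requires a path from $i$ to some $b\in X$ whose lines, except possibly the last, are all unsealed. The sealing events of every fourth line involve disjoint sets of forecasts, and each has probability at least $K^{-2K}$. This proves (A.4).

We now estimate the three parts of the gain.

*Flexibility.* The saving is $\mathbb E[J(v)-J(v')]\asymp|X|$. For the lower bound, raise $v_b$ from $0$ to $\bar v_b$ on $E_b^+$, for each $b\in X$. For the upper bound, set $v'$ to zero on $X$.

*Balancing.* By the triangle inequality, the saving lies between $0$ and $C\sigma\sum_{F\text{ lower}}\sqrt{|F|}$.

*Violations.* The shared paths in (2) only grow, so $R_{ij}'-R_{ij}\asymp h_{ij}'-h_{ij}$. It follows that $\tau_i'^2-\tau_i^2\asymp s_i'^2-s_i^2$, and hence $\tau_i'-\tau_i\asymp s_i'-s_i$. The cost at $i$ increases by
$$\mathbb E[g_i(v_i',\tau_i')-g_i(v_i',\tau_i)]+\mathbb E[g_i(v_i',\tau_i)-g_i(v_i,\tau_i)].$$
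By (A.3), the first term lies between $0$ and $C(s_i'-s_i)$. By (A.2) and (A.3), it is at least $c(s_i'-s_i)$ if $i\notin\partial P'$. By (A.3) and (A.4), the second terms have total absolute value at most
$$C\sum_{b\in X}\sum_{i\in G}\min\{1,s_i\}\,e^{-c\operatorname{dist}(i,b)}.\tag{A.5}$$

Balls grow polynomially, so (A.5) is $O(|X|)$. Since $|X|$ is at most twice the number of lower LEMs, part 1 follows.

For the merger at $b$, we have $b\in X\subseteq B(b,1)$. The flexibility saving is then at least a positive constant. Under the hypotheses of part 2, violation costs rise by at most $C\delta$ plus the part of (A.5) from outside $B(b,\rho_0)$. That part tends to zero uniformly as $\rho_0$ grows. This proves part 2. ∎

### A.6 Proof of Theorem VI.1

**Part (a).** Let $P$ be merge-proof and fix a descending path from the root. Let $q(x)=\sigma\sqrt{\max\{1,w_i\}}$, where $i$ is its bus of depth $x$. We claim that for integers $x$ at least a large constant $x_0$, provided the path reaches depth $4x$,
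$$q(4x)^2\gtrsim\min\big\{1,\ \sigma^2x^{d+2},\ \sigma x\sqrt{q(x)}\big\}.\tag{A.6}$$

Let $\Gamma$ be the part of the path with depth at most $4x$. Let $\eta\le1/2$ be a small constant. The implied constants in Steps 1 and 2 do not depend on $\eta$. We may assume $q(4x)\le\eta$. Put
$$L=\eta\min\big\{x,\ (q(x)/\sigma^2)^{1/(2d+2)}\big\},\qquad\text{so that}\qquad\sigma^2L^{2d+2}\le\eta\,q(x)\le\eta^2.\tag{A.7}$$
Since $q\ge\sigma$, we can make $L$ exceed any given constant by choosing $x_0$ and $\sigma_0$ after $\eta$.

The $w_i$ are integers and do not decrease away from the root. So in any merger, a bus $i$ at or below the depth-$x$ bus of $\Gamma$ satisfies
$$s_i'-s_i\le\sigma^2(w_i'-w_i)/q(x).\tag{A.8}$$

Call an LEM *$\rho$-long* if some member has $t_i\ge\rho$. For $\rho\ge1$, an LEM that is not $\rho$-long has $O(\rho^d)$ members.

*Step 1: few LEMs meet $\Gamma$.* Let $b\in\Gamma$ be a head of depth at least $2x$. Suppose that no LEM in the merger at $b$ is $L$-long. Then $G\subseteq B(b,2L+1)$, and the head $o$ of $G$ lies on $\Gamma$ at depth at least $x$.

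Both before and after the merger, each $i\in G$ has
$$w_i-w_o=\sum_{j\in G}h_{ij}^2=O(L^{d+2}).$$
By (A.7) and (A.8), $\sum_{i\in G}(s_i'-s_i)\lesssim\eta$, and $s_i\lesssim\eta$ on $G$. For small $\eta$, Lemma A.4(2) makes the merger profitable, a contradiction. So one of the merging LEMs is $L$-long.

Consider a window of at most $\lceil L\rceil$ consecutive buses of $\Gamma$ with depths in $[2x,4x]$. For every head in the window except the first, the $L$-long LEM just found has its head in or adjacent to the window. By Lemma A.1(2), there are at most $N_0$ such LEMs. Each takes part in the mergers at no more than three heads of $\Gamma$. So the window has at most $3N_0+1$ heads.

It follows that at most $N_1x/L$ LEMs meet $\Gamma$ at depths in $[2x,4x]$, where $N_1=9N_0+4$.

*Step 2: a long stretch adds much variance.* Let $F$ be one of these LEMs. Let $o$ be its head and $y$ its deepest bus on $\Gamma$. Put $M=t_y$ and $W=w_y-w_o$. We show that
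$$M\ge L/(2N_1)\quad\Longrightarrow\quad W\gtrsim ML^{d+1}.\tag{A.9}$$
We may assume $W\le ML^{d+1}$.

Let $a\in F\cap\Gamma$ have $t_a=\lceil M/2\rceil$. Its depth is at least $x$, and $W\ge n_aM^2/4$. Therefore
$$w_i-w_o\le W+n_a(2M)^2\le17W\quad\text{for }i\in F\cap T_a\text{ with }t_i\le2M.\tag{A.10}$$

Put $\rho=\min\{M/4,(L^{d+1}/M)^{1/d}\}$. Since $M\gtrsim L$, we have $\rho^d\asymp L^{d+1}/M$ and $\rho\lesssim L$. It suffices to prove $n_a\gtrsim\rho^d$. This is trivial if $\rho\le8N_0$, so let $\rho>8N_0$.

Let $z\in F\cap B(y,\rho)$ be a boundary bus. Then $z\in T_a$, so all cuts at $z$ lead to children. We claim that one of these children heads a $\rho$-long LEM. Suppose not. Then the merger at $z$ adds $m\lesssim\rho^d$ buses to $F$, and $mM\lesssim L^{d+1}$. We check the hypotheses of Lemma A.4(2).

- An added bus has $t_i'\le2M$ and $w_i'-w_i\le m(2M)^2$. By (A.7) and (A.8), the added buses contribute $O(\sigma^2m^2M^2/q(x))=O(\eta)$ to $\sum(s_i'-s_i)$.

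- A bus $i\in F$ has $w_i'-w_i=mh_{zi}^2$. Order $F$ by increasing $h_{zi}$. Since $h_{ij}\ge\min\{h_{zi},h_{zj}\}$ within $F$, we have $w_i\ge w_o+\sum_{j\preceq i}h_{zj}^2$. The inequality $u/(2\sqrt{V+u})\le\sqrt{V+u}-\sqrt V$ then gives a telescoping sum:
$$\sum_{i\in F}(s_i'-s_i)\le\sigma m\sum_{i\in F:\,h_{zi}>0}\frac{h_{zi}^2}{2\sqrt{w_i}}\le\sigma m(\sqrt{w_z}-\sqrt{w_o})\le\frac{17\sigma^2mW}{q(x)}\lesssim\eta.$$

- Since $M$ is large, (A.10) applies to $F\cap B(z,\rho_0)$ and gives $s_i^2\le17q(4x)^2\le17\eta^2$ there. An added bus has $s_i^2\le s_z^2+\sigma^2m\rho^2\lesssim\eta^2$.

So the merger is profitable, a contradiction, and the claim holds. By Lemma A.1(2), $F\cap B(y,\rho)$ contains at most $N_0$ boundary buses.

Let $k=\lfloor\rho/(8N_0)\rfloor$. Each of these boundary buses is within distance $k$ of at most $2k+1$ buses of $\Gamma$, and $N_0(2k+1)<\rho/2$. So some $y'\in\Gamma\cap B(y,\rho/2)$ is farther than $k$ from all of them. The ball $B(y',k)$ then lies in $F\cap T_a$. Hence $n_a\gtrsim\rho^d$, which proves (A.9).

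*Step 3: summation and iteration.* The LEMs of Step 1 cover at least $2x$ buses of $\Gamma$. Those with $M<L/(2N_1)$ cover at most $x$ of them. The others therefore have $\sum M\ge x/2$. Summing (A.9) gives $q(4x)^2\gtrsim\sigma^2xL^{d+1}$, which proves (A.6).

Let $\Xi(x)=\min\{1,\sigma x^{1+d/2},(\sigma x)^{2/3}\}$. Then $\sigma x\ge\Xi(x)^{3/2}$ and $\Xi(4x)\lesssim\Xi(x)$. Suppose $q(x)\ge\kappa\,\Xi(x)$ with $\kappa\le1$. By (A.6),
$$q(4x)^2\ge c\sqrt\kappa\;\Xi(4x)^2\ge\kappa^2\,\Xi(4x)^2,$$
provided $\kappa$ is a small enough constant. For such a constant we also have $q(x_0)\ge\sigma\ge\kappa\,\Xi(x_0)$. Induction and monotonicity give $q(x)\gtrsim\Xi(x)$ for all $x\ge x_0$.

For $x\ge\ell_-/2$, we have $\Xi(x)\asymp\min\{1,(\sigma x)^{2/3}\}$. For small $\sigma_0$ this forces $q(x)>\sigma$, so $q(x)=s_i$. A constant fraction of the buses have depth at least $D/2$, and (4) completes part (a).

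**Part (b).** It remains to construct a cheap merge-proof partition. For a large constant $A$, let
$$\ell=\big\lceil A(D/\sigma^2)^{1/(3d+3)}\big\rceil.$$
Since $D\ge\ell_-$, we have $\ell\ge\ell_-$. Let $P$ be the partition produced by $\mathrm{Cut}(\ell,\ell)$. By Lemma A.2 and (3), every LEM has $O(\ell^d)$ members, every bus has $w_i\lesssim D\ell^{d+1}$, and there are $O(n\ell^{-d})$ cuts. Now
$$\ell^{-d}\le\ell_-^{-d}=(\sigma\ell_-)^{2/3}\le(\sigma D)^{2/3},\qquad\sigma\sqrt{D\ell^{d+1}}\asymp A^{(d+1)/2}(\sigma D)^{2/3}.$$
So $\Delta(P)\lesssim n(\sigma D)^{2/3}$ once $A$ is fixed.

Consider any merger and a lower LEM $F$ in it. The head of $F$ has height at least $\ell$, so $\ell\le D$. All heads have depths divisible by $\ell$. This has two consequences.

- The descendants of the head of $F$ at distances $1,\dots,\ell-2$ lie in $F\setminus\partial P$. By Lemma A.1(1), there are $\gtrsim\ell^d$ of them.
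- The new head is at least $\ell$ lines higher. So $h_{ij}'\ge h_{ij}+\ell$ for $i,j\in F$, and $w_i'-w_i\gtrsim\ell^{d+2}$ on $F$.

Hence
$$\sum_{i\in F\setminus\partial P'}(s_i'-s_i)\gtrsim\frac{\sigma\ell^{2d+2}}{\sqrt{D\ell^{d+1}}}\ge A^{3(d+1)/2}.$$
On the other hand, $D\le1/\sigma$ gives $\ell\lesssim A\sigma^{-1/(d+1)}$, so $1+\sigma\sqrt{|F|}\lesssim A^{d/2}$. The implied constants in these two bounds do not depend on $A$. For large $A$, Lemma A.4(1) shows that every merger has negative gain. ∎
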